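# Parallel tempering on optimal log-concave paths

Claude

*Autonomous unpublished manuscript*

## Abstract

The round trip rate of parallel tempering depends on the path of distributions joining the reference to the target. Nonlinear paths can greatly improve on the linear one, but unrestricted optimization can move all of the difficulty into local exploration. We ask how good a path can be when every distribution on it is log-concave. For log-concave products $p^{\otimes d}$ and $q^{\otimes d}$, the optimal communication barrier is $(D(p,q)+o(1))\sqrt{d/\pi}$, where $D$ is the $L^2$ distance between the logarithms of the density-quantile functions of $p$ and $q$. The lower bound allows any number of chains and any dependence between coordinates. It is matched by paths that couple the coordinates through one latent scalar. We also obtain the sharp cost of dilating an arbitrary log-concave distribution, and show that translating a Gaussian by $z$ standard deviations costs $\log(1+z)+O(1)$ in every dimension.

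## 1 Introduction

Parallel tempering (PT) runs one Markov chain for each of several distributions between a reference $\pi_0$ and a target $\pi_1$, and swaps the states of neighbouring chains. With many chains and efficient local exploration, non-reversible PT completes round trips at rate $(2+2\Lambda)^{-1}$, where $\Lambda$ is the *global communication barrier* of the annealing path (Syed et al., 2022).

Syed, Romaniello, Campbell and Bouchard-Côté (2021) proposed optimizing the path. For two Gaussians $z$ standard deviations apart, they showed that the linear path $\pi_t\propto\pi_0^{1-t}\pi_1^t$ has a barrier of order $z$, while another path of Gaussians achieves $O(\log z)$. They then tuned splines within the family $\pi_0^{\eta_0(t)}\pi_1^{\eta_1(t)}$. This leaves open how much more a better path could gain.

The question needs a constraint. The mixture path $(1-t)\pi_0+t\pi_1$ always has a barrier of at most one, but in the Gaussian example it asks local exploration to cross between distant modes. Log-concavity is the standard condition that excludes such bottlenecks. When the endpoints are log-concave, it holds along the linear path and along every spline with nonnegative knots.

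In this work we determine the best barrier $\Lambda^\star$ under this constraint in the usual setting of optimal scaling theory. For all log-concave densities $p,q$ on $\mathbb R$, with quantile functions $Q_p,Q_q$,

$$
\lim_{d\to\infty}\frac{\Lambda^\star(p^{\otimes d},q^{\otimes d})}{\sqrt d}
=\left(\frac1\pi\int_0^1\log^2\frac{p(Q_p(u))}{q(Q_q(u))}\,du\right)^{1/2}.
$$

At order $\sqrt d$, changes of location are therefore free, and changes of scale or shape have an explicit price. Although both endpoints have independent coordinates, paths of product distributions do not in general attain this limit.

**Literature review.** The $\sqrt d$ scaling of PT on product distributions is known along the linear path (Atchadé et al., 2011; Syed et al., 2022). Gelman & Meng (1998) optimized paths for a Fisher information criterion. Log-concave annealing also underlies volume computation and sampling from a cold start, from Lovász & Vempala (2006) to Kook & Vempala (2026), who analyze specific schedules. The closest lower bound we know is due to Kalai & Vempala (2006). They show that annealing on a cone needs roughly $\sqrt d$ phases if each density is a log-concave function of one fixed linear objective. Our bound covers all log-concave densities and has the sharp constant.

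Several ingredients have earlier sources. The logarithm of the quantile density was used as a Hilbert space coordinate by Petersen & Müller (2016). Jacobian remainders in transport proofs of the Brunn–Minkowski and related inequalities (Knothe, 1957; McCann, 1997) were exploited by Eldan & Klartag (2014) and Cordero-Erausquin & Gozlan (2017). Enlarging the fluctuations of a statistic to improve swaps is the idea of the well-tempered ensemble (Bonomi & Parrinello, 2010). Lifting to a cone, which we use for dilations, appears in Lovász & Vempala (2006).

## 2 Background

**Rejection rates.** A swap between chains with laws $\mu$ and $\nu$ has rejection probability and rejection odds

$$
r(\mu,\nu)=\mathrm{TV}(\mu\otimes\nu,\nu\otimes\mu),\qquad \mathcal E(\mu,\nu)=\frac{r(\mu,\nu)}{1-r(\mu,\nu)}.
$$

The function $r$ is continuous in total variation, is lower semicontinuous under weak convergence, and satisfies $\mathrm{TV}\le r\le2\,\mathrm{TV}$. Applying the same Markov kernel to both arguments cannot increase it. If $\nu\ge c\mu$, then $1-r(\mu,\nu)\ge c$.

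**Round trips.** Under stationarity and efficient local exploration, non-reversible PT on $\mu_0,\dots,\mu_N$ has round trip rate (Syed et al., 2021, 2022)

$$
\tau=\Big(2+2\sum_{n<N}\mathcal E(\mu_n,\mu_{n+1})\Big)^{-1}.\tag{1}
$$

A *path* will mean a continuous, piecewise $C^1$ curve of probability densities $\mu_t$ in $L^1$. Its barrier is

$$
\Lambda=\int\lambda(t)\,dt,\qquad \lambda(t)=\tfrac12\|\dot\mu_t\otimes\mu_t-\mu_t\otimes\dot\mu_t\|_1.
$$

For $\mu_t\propto e^{W_t}$, this is the formula $\lambda(t)=\frac12\mathbb E|\dot W_t(X)-\dot W_t(X')|$ of Syed et al. (2021), where $X,X'$ are independent with law $\mu_t$.

**Log-concavity.** Let $\mathcal L_d$ be the set of log-concave probability densities on $\mathbb R^d$. Marginals, convolutions and weak limits preserve log-concavity, and a log-concave law on $\mathbb R$ is a point mass or has a density. See Saumard & Wellner (2014) for these facts.

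For $p\in\mathcal L_1$, let $F_p$ be its distribution function and $I_p=p\circ Q_p=1/Q_p'$ its density-quantile function. The functions $I_p$ are exactly the positive concave functions on $(0,1)$ (Bobkov, 1996). Writing $\underline u=\min(u,1-u)$, concavity gives

$$
I_p(u)\ge\underline u\,\sup p,\qquad |I_p'(u)|\le I_p(u)/\underline u.\tag{2}
$$

We write $\gamma$ for the standard normal density on $\mathbb R$.

## 3 Log-concave annealing paths

We optimize over the intermediate distributions and their number together.

**Definition 1.** A *ladder* from $\pi_0$ to $\pi_1$ is a finite sequence $\mu_0=\pi_0,\mu_1,\dots,\mu_N=\pi_1$ in $\mathcal L_d$. Its *cost* is $\sum_n\mathcal E(\mu_n,\mu_{n+1})$. The *optimal barrier* $\Lambda^\star(\pi_0,\pi_1)$ is the infimum of this cost.

By (1), the supremum of the round trip rate is $(2+2\Lambda^\star)^{-1}$. The function $\Lambda^\star$ is a metric, and it is continuous in total variation because $\Lambda^\star\le\mathcal E$. Our first result settles the motivating example of Syed et al. (2021).

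**Proposition 1.** *Let $\pi_0\in\mathcal L_d$ have covariance $\Sigma$, and let $\pi_1=\pi_0(\cdot-b)$. Set*

$$
z=(b^T\Sigma^{-1}b)^{1/2},\qquad z'=\sup_{s\ne0}\|\pi_0(\cdot-sb)-\pi_0\|_1/|s|.
$$

*For an absolute constant $C$,*

$$
\log(1+z)-C\le\Lambda^\star(\pi_0,\pi_1)\le\log(1+z')+C.
$$

For Gaussians $z'=\sqrt{2/\pi}\,z$, so the optimal round trip rate is asymptotic to $1/(2\log z)$, uniformly in $d$.

### 3.1 Ladders and paths

The next lemma connects Definition 1 to barriers of continuous paths.

**Lemma 1.**

1. *A path with barrier $\Lambda$ has endpoints satisfying $r\le\Lambda+2\Lambda^2$. If it lies in $\mathcal L_d$, then $\Lambda^\star\le\Lambda$.*
2. *If $\mu,\nu$ are positive and $\log(\nu/\mu)\in L^1(\mu+\nu)$, their linear path has $\Lambda\le-\log(1-r(\mu,\nu))\le\mathcal E(\mu,\nu)$.*
3. *For every $\eta>0$, any $\pi_0,\pi_1\in\mathcal L_d$ are joined by a ladder with at most $\Lambda^\star/\eta+4$ steps, each with rejection rate at most $\eta+2\eta^2$.*

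In particular, for positive endpoints with polynomially bounded log-densities, $\Lambda^\star$ equals the infimum of $\Lambda$ over log-concave paths. To see this, smooth the interior distributions of a ladder with a narrow Gaussian and apply part 2.

### 3.2 Optimal communication efficiency

For $p,q\in\mathcal L_1$, define

$$
D(p,q)=\|\log I_p-\log I_q\|_{L^2(0,1)}.
$$

This is finite by (2), and it vanishes exactly when $q$ is a translate of $p$. Our main result needs no smoothness or support assumptions.

**Theorem 1.** *For all $p,q\in\mathcal L_1$,*

$$
\lim_{d\to\infty}d^{-1/2}\Lambda^\star(p^{\otimes d},q^{\otimes d})=D(p,q)/\sqrt\pi.
$$

The lower bound must handle ladders that are far from product distributions. We therefore need a measure of progress defined on all of $\mathcal L_d$. For a density $\nu$, let $\nu_i(x)$ and $U_i^\nu(x)$ be the conditional density and conditional distribution function of $x_i$ given $x_{<i}$. For a weight $w:[0,1]\to\mathbb R$, define the weighted entropy

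$$
\Phi_w(\nu)=-\frac1{\sqrt d}\sum_{i=1}^d\mathbb E_\nu\big[w(U_i^\nu)\log\nu_i\big].\tag{3}
$$

**Theorem 2.** *Let $w\in C^2[0,1]$ satisfy $\int w^2=1$, and let $\epsilon>0$. For all $d\ge d_0(w,\epsilon)$ and all $\pi_0,\pi_1\in\mathcal L_d$,*

$$
|\Phi_w(\pi_1)-\Phi_w(\pi_0)|\le(1+\epsilon)\sqrt\pi\,\Lambda^\star(\pi_0,\pi_1)+15.
$$

A lower bound on Fisher length would not suffice here, since Fisher length controls the barrier only from above. Instead, we show that near any log-concave distribution, $\Phi_w$ is almost the expectation of a scalar statistic. Every limiting law of that statistic is at least as log-concave as $\gamma$. Among such laws, moving a unit distance costs at least $1/\sqrt\pi$, the cost of translating $\gamma$.

## 4 Latent variable annealing path family

We now construct paths that match Theorem 2. We first choose a path for one coordinate and then couple its copies.

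### 4.1 Quantile annealing path

Call a pair $p\neq q$ *regular* if $I_p,I_q$ are smooth on $(0,1)$, have negative second derivatives, and both equal $cI_\gamma$ near $0$ and $1$ for a common $c>0$. Appendix E reduces Theorem 1 to such pairs.

Let $p_t=e^{-V_t}$ have density-quantile function

$$
I_t=I_p^{1-t}I_q^t
$$

and a median that is affine in $t$. A geometric mean of positive concave functions is concave, so $p_t\in\mathcal L_1$. Let $Q_t$ be its quantile function and $v_t=\dot Q_t\circ F_{p_t}$ its velocity field.

### 4.2 Coupling the coordinates

Fix $\epsilon,R>0$, and define functions $\xi_t,a_t$ on $\mathbb R$ by

$$
\xi_t'=V_t''v_t,\qquad\mathbb E_{p_t}\xi_t=0,\qquad a_t=V_t''v_t^2+\epsilon.
$$

The *latent variable path* is

$$
\mu_t(x)\propto\int_{-R}^R\prod_{i=1}^d p_t(x_i)\exp\Big(\frac{y\,\xi_t(x_i)}{\sqrt d}-\frac{y^2a_t(x_i)}{2d}\Big)\,dy.\tag{4}
$$

**Proposition 2.** *For every regular pair and every $\epsilon>0$, there is an $R$ such that, for all large $d$, the path (4) is log-concave and*

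$$
\Lambda\le\sqrt{d\,(D(p,q)^2+2\epsilon)/\pi}.
$$

*Moreover, $\mathcal E(p^{\otimes d},\mu_0)$ and $\mathcal E(\mu_1,q^{\otimes d})$ are bounded in $d$.*

**Validity:** The function $a_t$ is just large enough to make the integrand in (4) jointly log-concave in $(x,y)$.

**Efficiency:** The Fisher information of the family $p_t$ is $\mathbb E[(v_t')^2]+\mathbb E[V_t''v_t^2]$, and the first term equals $D(p,q)^2$. Integrating out $y$ removes the second term, up to $\epsilon$.

For dilations, a single latent variable suffices without any product structure.

**Theorem 3.** *Fix $\sigma>0$. Let $X\sim\pi_0\in\mathcal L_d$ have mean zero, and let $\pi_1$ be the law of $\sigma X$. Then*

$$
\Lambda^\star(\pi_0,\pi_1)\le\sqrt{(d+1)/\pi}\,|\log\sigma|+2\log d+10,
$$

*and $d^{-1/2}\Lambda^\star(\pi_0,\pi_1)\to|\log\sigma|/\sqrt\pi$ as $d\to\infty$, uniformly in $\pi_0$.*

## 5 Examples

**Location.** Let $q\ne p$ be a translate of $p\in\mathcal L_1$, where $p$ has finite Fisher information. Both $z$ and $z'$ are then of order $\sqrt d$, and Proposition 1 gives $\Lambda^\star=\frac12\log d+O(1)$. In contrast, Khintchine's inequality shows that every path of positive product densities $p_t^{\otimes d}$ has $\lambda(t)\ge c\sqrt d\,\|\dot p_t\|_1$, and hence $\Lambda\ge c\sqrt d\,\|p-q\|_1$. This includes every spline in the high-dimensional Gaussian experiment of Syed et al. (2021), whatever the number of knots.

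**Gaussian scale.** For $p=N(m_0,s_0^2)$ and $q=N(m_1,s_1^2)$, we have $D=|\log(s_1/s_0)|$. When the means agree, the best path of the form $\pi_0^{\eta_0}\pi_1^{\eta_1}$ simply rescales the Gaussian. Its score in the log-scale parameter is a centred $\chi^2_d$ variable, so its barrier is asymptotic to $D\sqrt{2d/\pi}$. The optimum is smaller by exactly a factor of $\sqrt2$.

**The cube.** If $q$ is uniform on $[0,1]$, then $D(p,q)^2=\mathbb E_p[\log^2p]$. Over Gaussian $p$, this has minimum $1/2$, attained when $p$ has zero entropy. The best such reference for the cube therefore has $\Lambda^\star\sim\sqrt{d/(2\pi)}$.

## 6 Discussion

These results give exact benchmarks for path optimization between log-concave distributions. They concern standard swaps and the round trip formula (1), and they do not account for the time spent on local exploration. The construction (4) uses the quantile functions of the endpoints, so it is not a black-box tuning method. The proof of Theorem 2 uses compactness and gives no rate of convergence. Finding that rate, and finding the analogue of $D$ for products of multivariate blocks, are natural next problems.

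## A Proof of Lemma 1

**Part 1.** Integrating out one variable in the definition of $\lambda$ gives $\|\dot\mu_t\|_1\le2\lambda(t)$. Hence $\|\mu_t-\mu_0\|_1\le2\int_0^t\lambda$, and

$$
r(\mu_0,\mu_1)\le\frac12\int\|\dot\mu_t\otimes\mu_0-\mu_0\otimes\dot\mu_t\|_1\,dt
\le\int\big(\lambda(t)+\|\mu_t-\mu_0\|_1\|\dot\mu_t\|_1\big)dt\le\Lambda+2\Lambda^2.
$$

Applying this to arbitrarily short pieces of the path gives $\Lambda^\star\le\Lambda$.

**Part 2.** Let $L=\log(\nu/\mu)$ and $\mu_t\propto e^{tL}\mu$. This curve is $C^1$ in $L^1$, by domination by $(1+|L|)(\mu+\nu)$. Set $B_t(y)=\mu_t(L>y)+\frac12\mu_t(L=y)$. The acceptance probability $a(t)=1-r(\mu,\mu_t)$ equals $2\mathbb E_tB_0(L)$. Therefore

$$
-(\log a)'(t)=\mathbb E_tL-\frac{\mathbb E_t[LB_0(L)]}{\mathbb E_tB_0(L)},\qquad
\lambda(t)=\mathbb E_tL-\frac{\mathbb E_t[LB_t(L)]}{\mathbb E_tB_t(L)},
$$

where the second identity is $\frac12\mathbb E|L-L'|=\mathbb EL-\mathbb E\min(L,L')$.

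The ratio $B_t(y)/B_0(y)$ is proportional to the $\mu$-average of $e^{tL}$ over the upper tail at $y$, with any atom at $y$ given half weight. It is thus nondecreasing in $y$. Chebyshev's association inequality, under the law proportional to $B_t(L)\mu_t$, gives $-(\log a)'\ge\lambda$. Integrate from $a(0)=1$.

**Part 3.** Take a ladder of cost at most $\Lambda^\star+\eta$. Convolve all its distributions with one Gaussian, narrow enough that each endpoint has rejection rate at most $\eta$ with its smoothed version. The cost does not increase. The new densities are positive and log-concave, with logarithms of at most quadratic growth.

By part 2, joining them linearly gives a log-concave path with barrier at most $\Lambda^\star+\eta$. Cut it into at most $\Lambda^\star/\eta+2$ pieces of barrier at most $\eta$, apply part 1, and restore the two endpoints. ∎

We record one more identity. For a path of positive densities, let $s=\dot\mu_t/\mu_t$, let $Q_s$ be the quantile function of $s$ under $\mu_t$, and set $\zeta_t(u)=\int_{1-u}^1Q_s$. Since $\mathbb Es=0$, we have $\zeta_t\ge0$ and

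$$
-\zeta_t(1-u)\le\dot\mu_t(A)\le\zeta_t(u)\quad\text{if }\mu_t(A)=u,\qquad
\int_0^1\zeta_t=\tfrac12\mathbb E\max(s,s')=\frac{\lambda(t)}2,\tag{5}
$$

where $s'$ is an independent copy of $s$.

## B Proof of Proposition 1

**Upper bound.** We use laws of $X+Yb$, with $X\sim\pi_0$ and $Y$ independent and log-concave. Let $Y_0$ be standard Laplace and $\beta=1/(1+z')$.

The laws given by $Y=tY_0$ and $Y=t'Y_0$ have rejection rate at most $z'|t-t'|$. Fine ladders from $Y=0$ to $Y=\beta Y_0$ therefore have limiting cost at most $1$.

For the remaining stages it suffices to bound the barrier of the path of laws of $Y$. Scaling a Laplace law costs $1/2$ per unit of log-scale, since $|Y_0|$ is standard exponential. Translating $Y_0$ by one costs $1/2$. Expand the scale from $\beta$ to $1$, translate, and reverse the first two stages. The total is at most $\log(1+z')+5/2$.

**Lower bound.** Assume $z>0$. Project a ladder by $x\mapsto b^T\Sigma^{-1}x/z$, convolve with $\gamma$, and interpolate linearly. By Lemma 1, this gives a path $\alpha_t$ of smooth positive densities in $\mathcal L_1$ whose barrier $\Lambda$ is at most the cost of the ladder. Its endpoints have variance $2$ and differ by a translation by $z$.

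Let $Q_t$ be the quantile function of $\alpha_t$, and let

$$
\ell_t(u)=\min_a\,[Q_t(a+u)-Q_t(a)].
$$

A minimizing interval $A$ has the same density $h$ at both ends. For fixed $u$, the function $\ell_t(u)$ is Lipschitz in $t$, and $\dot\ell_t(u)=-\dot\alpha_t(A)/h$ almost everywhere.

The decreasing rearrangement of $\alpha_t$ on $[0,\infty)$ is log-concave, so its hazard rate is nondecreasing. Integrating the hazard rate up to $\ell_t(u)$ gives

$$
h\,\ell_t(u)\ge k(u):=(1-u)\log\frac1{1-u}.
$$

Note that $\int k=\int\underline u=1/4$. Define a log-scale and a location by

$$
\varsigma_t=4\int_0^1k(u)\log\ell_t(u)\,du,\qquad m_t=4\int_0^1\underline u\,Q_t(u)\,du.
$$

By (5), $|\dot\varsigma_t|\le2\lambda(t)$. Differentiating the definition of a quantile gives

$$
I_{\alpha_t}(u)\,\dot Q_t(u)=\dot\alpha_t\big((Q_t(u),\infty)\big)\le\zeta_t(1-u).\tag{6}
$$

With (2), this yields $\dot m_t\le2\lambda(t)/\sup\alpha_t$. Since $\sup\alpha_t\ge u/\ell_t(u)$ for every $u$, we get $\dot m_t\le Ce^{\varsigma_t}\lambda(t)$.

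Finally, $\varsigma_0=\varsigma_1\le C$ by Chebyshev's inequality. Parametrizing by accumulated barrier,

$$
z=m_1-m_0\le C\int_0^\Lambda e^{2\min(s,\Lambda-s)}\,ds=C(e^\Lambda-1).\qquad∎
$$

## C Proof of Theorem 2

Fix $w$ and write $\Phi=\Phi_w$. Constants may depend on $w$. If $\nu\le K\mu$ for some finite $K$ and some $\mu\in\mathcal L_d$, then (3) converges absolutely. Indeed, each marginal of $\mu$ has an integrable log-density, and the corresponding marginal of $\nu$ is at most $K$ times as large.

### C.1 Linearization

**Lemma 2.** *For each $\mu\in\mathcal L_d$ there is $S_\mu\in L^1(\mu)$ such that, whenever $\nu/\mu$ is bounded,*

$$
|\Phi(\nu)-\mathbb E_\nu S_\mu|\le Cd^{-1/2}\,\mathrm{KL}(\nu\|\mu).
$$

*Proof.* First take $d=1$. Write $I=I_\mu$ and $g=(\nu/\mu)\circ Q_\mu$. Put $G(u)=\int_0^ug$, $\delta(u)=G(u)-u$, and $k=\int g\log g=\mathrm{KL}(\nu\|\mu)$. Then

$$
\Phi(\nu)-\Phi(\mu)=-\int w(G)\,g\log g-\int\big(w(G)g-w\big)\log I.
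$$

The function $g\log g-g+1$ is nonnegative with integral $k$, and $\int w(G)g=\int w$. By Taylor's theorem and Pinsker's inequality $\|\delta\|_\infty^2\le k/2$, the first term is

$$
\int(w(G)-w)+O(k)=\int w'\delta+O(k).
$$

Let $W'=w$. Integration by parts turns the second term into $\int(W(G)-W)I'/I$. The boundary terms vanish by (2) and the boundedness of $g$. Using (2) again,

$$
\Phi(\nu)-\Phi(\mu)=\int b\,\delta+O\Big(k+\int\frac{\delta^2}{\underline u}\Big),\qquad b=w'+wI'/I.\tag{7}
$$

The relative entropy of Bernoulli$(G(u))$ with respect to Bernoulli$(u)$ is at most $k$ and at least $\delta^2/(2\max(G,u))$. Also $\delta^2\le G+u$. Thus $\delta^2\le\min(2k,1)(G+u)$. The variational formula for entropy, applied to $\frac12\log(1/u)$, gives

$$
\int G/u=\int g\log(1/u)\le2k+2\log2.
$$

Hence $\int\delta^2/u\le\min(2k,1)(3+2k)\le8k$. The same bound holds with $1-u$ in the denominator, so the error in (7) is $O(k)$.

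Define

$$
\chi(v)=\int_0^1b(u)\big(1\{v\le u\}-u\big)\,du.
$$

Since $|b|\le C/\underline u$, we have $|\chi(v)|\le C\log\frac1{v(1-v)}$, and Fubini's theorem gives $\int b\delta=\int\chi g$. So $\psi_\mu=\Phi(\mu)+\chi\circ F_\mu$ proves the case $d=1$, with a constant independent of $\mu$.

For general $d$, the conditional densities of $\mu$ are log-concave. Set

$$
S_\mu(x)=d^{-1/2}\sum_i\psi_{\mu(\cdot\mid x_{<i})}(x_i).
$$

This is integrable, by the bound on $\chi$ and the absolute convergence of (3). Apply the one-dimensional estimate conditionally, and sum using the chain rule for relative entropy. ∎

We will repeatedly use the following observation about a sequence of probability laws $P$ and integrable variables $Y$.

**(P)** *If $\limsup\,\sup_{\rho\le KP}\mathbb E_\rho Y\le0$ for every fixed $K$, where $\rho$ ranges over probability laws, then $P(Y>\eta)\to0$ for every $\eta>0$.*

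Otherwise, conditioning on $\{Y>\eta\}$ along a subsequence gives a contradiction.

### C.2 Limiting laws

Let $\mathcal G$ consist of the point masses on $\mathbb R$ and the laws with a density $f$ such that $f/\gamma$ is log-concave.

**Lemma 3.** *Take any sequence $\mu\in\mathcal L_d$ with $d\to\infty$, and put $S=S_\mu-\Phi(\mu)$. Then $\mathbb E_\mu|S|\le5$ eventually, and every weak limit point of the laws of $S$ under $\mu$ lies in $\mathcal G$.*

*Proof.* **Transport identities.** Let $\nu^0\le K_0\mu$ and $\nu^1\le K_1\mu$ be probability densities, with $K_0,K_1$ bounded along the sequence. Let $T$ be the Knothe map from $\nu^0$ to $\nu^1$, which matches their successive conditional distribution functions. Put

$$
M(x)=\frac{x+T(x)}2,\qquad\Delta_i=\log\partial_iT_i,\qquad J=\sum_i\log\cosh(\Delta_i/2)\ge0.
$$

If a nondecreasing map $h$ sends a density $f$ on $\mathbb R$ to a density $g$, then $F_g\circ h=F_f$ and $(g\circ h)h'=f$, $f$-almost everywhere (McCann, 1997). We apply this to conditional laws. This is legitimate because the first $i$ components of $T$, and those of $M$, determine $x_{\le i}$ off a null set. Moreover, $M_i$ increases in $x_i$ with slope at least $1/2$, so it sends densities to densities.

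It follows that, for every $\rho\le K\nu^0$, both maps preserve the conditional ranks $U_i^\rho$. They divide the conditional densities by $e^{\Delta_i}$ and $(1+e^{\Delta_i})/2$ respectively.

Taking $\rho=\nu^0$ and using log-concavity of $\mu$,

$$
(M_\#\nu^0)(Mx)=\sqrt{\nu^0(x)\,\nu^1(Tx)}\,e^{-J(x)}\le\sqrt{K_0K_1}\,\mu(Mx)\,e^{-J(x)}.
$$

Thus $M_\#\nu^0\le\sqrt{K_0K_1}\,\mu$, and for every Borel set $A$,

$$
\mathbb E_{\nu^0}\big[e^J1_A(M)\big]\le\sqrt{K_0K_1}\,\mu(A).\tag{8}
$$

In particular, $\mathbb E_{\nu^0}J\le\frac12\log(K_0K_1)$.

For general $\rho\le K\nu^0$, the same identities give

$$
\Phi(T_\#\rho)-\Phi(\rho)=d^{-1/2}\sum_i\mathbb E_\rho[w(U_i^\rho)\Delta_i],\tag{9}
$$

$$
\big|\Phi(M_\#\rho)-\tfrac12\Phi(\rho)-\tfrac12\Phi(T_\#\rho)\big|\le\|w\|_\infty d^{-1/2}\,\mathbb E_\rho J=o(1).\tag{10}
$$

The convex conjugate of $\Delta\mapsto\log\cosh(\Delta/2)$ is $2a^2+O(a^4)$ near $a=0$. Each $U_i^\rho$ is uniform under $\rho$, and $\int w^2=1$. So for fixed $\theta$, Young's inequality applied to (9) gives

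$$
\theta\big(\Phi(T_\#\rho)-\Phi(\rho)\big)\le\mathbb E_\rho J+2\theta^2+o(1).\tag{11}
$$

All measures in (10) and (11) have uniformly bounded density with respect to $\mu$. Lemma 2 therefore lets us replace $\Phi$ by the expectation of $S$, uniformly over $\rho\le K\nu^0$. By (P), in $\nu^0$-probability,

$$
S\circ M-\tfrac12(S+S\circ T)\to0,\qquad\big(\theta(S\circ T-S)-J-2\theta^2\big)_+\to0.\tag{12}
$$

**First moment.** Lemma 2 gives $\mathbb E_\mu S=0$. Take $\rho=\nu^0=\mu$ and

$$
\nu^1=\big(1+1\{S>0\}-\mu(S>0)\big)\mu\le2\mu.
$$

Then (11) with $\theta=1$ gives

$$
\tfrac12\mathbb E_\mu|S|=\mathbb E_{\nu^1}S\le\tfrac12\log2+2+o(1),
$$

which proves the first claim.

**Strong log-concavity.** Pass to a subsequence along which the law of $S$ tends to $\alpha$. Put $m_\delta(y)=\alpha([y-\delta,y+\delta])$. Fix $y_0\le y_1$ with $m_\delta(y_j)>0$, let $\bar y$ be their midpoint, and take $\delta'>\delta$.

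Let $\nu^j$ be $\mu$ conditioned on $|S-y_j|<\delta'$. By the portmanteau theorem, we may take $\limsup K_j\le1/m_\delta(y_j)$. Set $h=(y_1-y_0-2\delta')_+$ and use (12) with $\theta=h/4$. For every $\eta>0$, with $\nu^0$-probability tending to one,

$$
J\ge h^2/8-\eta,\qquad|S\circ M-\bar y|\le\delta'+\eta.
$$

Apply (8) to $A=\{|S-\bar y|\le\delta'+\eta\}$. Let $d\to\infty$, and then let $\eta\downarrow0$ and $\delta'\downarrow\delta$. We obtain

$$
m_\delta(\bar y)\ge\sqrt{m_\delta(y_0)m_\delta(y_1)}\,\exp\big((y_1-y_0-2\delta)_+^2/8\big).\tag{13}
$$

The density $m_\delta/(2\delta)$ is upper semicontinuous and midpoint log-concave, hence log-concave. So is its weak limit $\alpha$ as $\delta\to0$. Unless $\alpha$ is a point mass, it has a density $f$ that is continuous in the interior of its support. There, dividing (13) by $2\delta$ and taking the limit gives

$$
f(\bar y)\ge\sqrt{f(y_0)f(y_1)}\,e^{(y_1-y_0)^2/8}.
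$$

This says that $f/\gamma$ is log-concave. ∎

### C.3 The one-dimensional cost

For a law $\alpha$ on $\mathbb R$ with finite mean, define

$$
\Psi(\alpha)=2\sqrt\pi\int_0^1Q_\alpha(u)I_\gamma(u)\,du.
$$

Since $\int I_\gamma=1/(2\sqrt\pi)$, translating $\alpha$ translates $\Psi$ by the same amount. If $Y\sim\alpha$, then $|\Psi(\alpha)|\le\sqrt2\,\mathbb E|Y|$. Also $|Q_\alpha(u)|\le\mathbb E|Y|/\underline u$, and $I_\gamma/\underline u$ is integrable. So $\Psi$ is continuous along weakly convergent sequences with bounded first absolute moments.

**Lemma 4.** *For $\alpha,\beta\in\mathcal G$, we have $|\Psi(\alpha)-\Psi(\beta)|\le\sqrt\pi\,\mathcal E(\alpha,\beta)$.*

*Proof.* For $0<s<1$ and $Z\sim\gamma$, the kernel $Y\mapsto\sqrt{1-s^2}\,Y+sZ$ preserves $\mathcal G$ (Saumard & Wellner, 2014) and does not increase $\mathcal E$. Letting $s\to0$, it suffices to treat laws smoothed in this way.

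Their linear path $\alpha_t$ stays in $\mathcal G$. The increasing map from $\gamma$ to a density in $\mathcal G$ is $1$-Lipschitz (Caffarelli, 2000), which means that $I_{\alpha_t}\ge I_\gamma$. Thus (6) gives $I_\gamma(u)\dot Q_t(u)\le\zeta_t(1-u)$. By (5) and Lemma 1,

$$
\Psi(\beta)-\Psi(\alpha)\le\sqrt\pi\,\Lambda\le\sqrt\pi\,\mathcal E(\alpha,\beta).
$$

Exchanging $\alpha$ and $\beta$ completes the proof. ∎

### C.4 Completing the proof

Let $\Theta(\mu)$ be the value of $\Psi$ at the law of $S_\mu$ under $\mu$. Lemma 3 applies to every sequence, so for all large $d$,

$$
\sup_{\mu\in\mathcal L_d}|\Theta(\mu)-\Phi(\mu)|\le5\sqrt2.\tag{14}
$$

We claim that, for each fixed $\bar r<1$,

$$
\limsup_{d\to\infty}\ \sup_{\mu,\nu\in\mathcal L_d:\ r(\mu,\nu)\le\bar r}|\Theta(\mu)-\Theta(\nu)|\le\sqrt\pi\,\frac{\bar r}{1-\bar r}.\tag{15}
$$

Take any sequence of such pairs with $d\to\infty$. Let $\omega$ be the normalization of $\min(\mu,\nu)$, so that $\omega\le\min(\mu,\nu)/(1-\bar r)$. Applying Lemma 2 to both $\mu$ and $\nu$, and then using (P), shows that $S_\mu-S_\nu\to0$ in $\omega$-probability. By Lemmas 2 and 3, both $\Phi(\mu)$ and $\Phi(\nu)$ lie within $5/(1-\bar r)+o(1)$ of $\Phi(\omega)$, so their difference is bounded.

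Define one statistic $\tilde S$, equal to $S_\mu$ on $\{\mu\ge\nu\}$ and to $S_\nu$ elsewhere. Then $\tilde S-S_\mu\to0$ in $\mu$-probability, and $\tilde S-S_\nu\to0$ in $\nu$-probability. By Lemma 3, along a subsequence, the laws of $\tilde S-\Phi(\mu)$ under $\mu$ and $\nu$ converge to some $\alpha,\beta\in\mathcal G$.

The same statistic is applied to both laws, so lower semicontinuity gives $r(\alpha,\beta)\le\bar r$. The continuity of $\Psi$, applied to the laws of $S_\mu-\Phi(\mu)$ and $S_\nu-\Phi(\mu)$, gives

$$
\Theta(\mu)-\Theta(\nu)\to\Psi(\alpha)-\Psi(\beta).
$$

Lemma 4 now proves (15).

Finally, fix $\eta$ small in terms of $\epsilon$, and take the ladder from part 3 of Lemma 1. By (15), for all large $d$, each step changes $\Theta$ by at most $(1+\epsilon)\sqrt\pi\,\eta$. Summing and using (14),

$$
|\Phi(\pi_1)-\Phi(\pi_0)|\le(1+\epsilon)\sqrt\pi\,(\Lambda^\star+4\eta)+10\sqrt2.
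$$

For small $\eta$, this is the stated bound. ∎

## D Proof of Proposition 2

Write $D=D(p,q)$. We suppress $t$ where possible.

**Regularity.** We have $V''\circ Q_t=-I_tI_t''$ and

$$
\frac{I_t''}{I_t}=(1-t)\frac{I_p''}{I_p}+t\frac{I_q''}{I_q}-t(1-t)\Big(\frac{I_p'}{I_p}-\frac{I_q'}{I_q}\Big)^2<0.
$$

On each of two tails that do not depend on $t$, the density $p_t$ agrees with a translate of $N(0,c^{-2})$. On each tail, $V''=c^2$ and $v$ is constant in $x$. Consequently, uniformly in $t$:

- $V''$ is bounded above and away from zero;
- $v,\xi',\xi'',a,a',a''$ and $\dot a$ are bounded;
- $\xi$, $\dot\xi$ and the score $s=\partial_t\log p_t$ grow at most linearly.

**Log-concavity.** At $\theta=0$, the Hessian of $(x,\theta)\mapsto V(x)-\theta\xi(x)+\theta^2a(x)/2$ is

$$
\begin{pmatrix}V''&-V''v\\-V''v&V''v^2+\epsilon\end{pmatrix}.
$$

Its entries are bounded and its determinant is $\epsilon V''$, so it is uniformly positive definite. It remains so for $|\theta|\le\theta_0$, with $\theta_0>0$ independent of $x$ and $t$. When $R\le\theta_0\sqrt d$, the integrand in (4) is therefore jointly log-concave. Hence so is $\mu_t$.

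**Moments.** The continuity equation gives $s=V'v-v'$. Also

$$
v'\circ Q_t=\partial_t\log Q_t'=\log(I_p/I_q).
$$

Put $B=\mathbb E[V''v^2]$, $\bar a=\mathbb Ea=B+\epsilon$ and $\kappa=\mathbb E\xi^2$, with expectations under $p_t$. Integration by parts, and differentiation of $\mathbb E\xi=0$ in $t$, give

$$
\mathbb Es^2=D^2+B,\qquad\mathbb E[s\xi]=B,\qquad\mathbb E\dot\xi=-B.\tag{16}
$$

The inequality $\operatorname{Var}\xi\le\mathbb E[(\xi')^2/V'']$ of Brascamp & Lieb (1976) gives $\kappa\le B$. Thus $\kappa/\bar a$ stays below $1$ uniformly in $t$. Also $\kappa>0$, because $p\ne q$.

**The endpoints.** Define

$$
Z=d^{-1/2}\sum_is(x_i),\qquad\Xi=d^{-1/2}\sum_i\xi(x_i),\qquad A=d^{-1}\sum_ia(x_i),
$$

and let $H_R(\Xi,A)=\int_{-R}^Re^{y\Xi-y^2A/2}dy$. Then $\mu_t\propto H_R\,p_t^{\otimes d}$. For $R\ge1$ and some $c_0>0$,

$$
c_0\le H_R\le2Re^{R|\Xi|}.
$$

Under $p_t^{\otimes d}$, each exponential moment of $\Xi$ is bounded uniformly in $d$ and $t$. Hence $\mu_t\ge c_R\,p_t^{\otimes d}$ with $c_R>0$ independent of $d$. This bounds the two endpoint odds.

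**The barrier.** Let $W_t=\log(H_R\,p_t^{\otimes d})$. Then

$$
\frac{\dot W_t}{\sqrt d}=Z+(\partial_1\log H_R)\,\frac1d\sum_i\dot\xi(x_i)+(\partial_2\log H_R)\,\frac1{d^{3/2}}\sum_i\dot a(x_i),
$$

where $|\partial_1\log H_R|\le R$ and $|\partial_2\log H_R|\le R^2/2$. This expression and $H_R$ have uniformly bounded moments under $p_t^{\otimes d}$. The central limit theorem, the law of large numbers and uniform integrability therefore give

$$
\lambda(t)/\sqrt d\to\tfrac12\mathbb E|Y_R-Y_R'|,\qquad Y_R=Z-B\,\partial_1\log H_R(\Xi,\bar a).
$$

In the limit, $(Z,\Xi)$ has the centred Gaussian law with covariance $\begin{pmatrix}D^2+B&B\\B&\kappa\end{pmatrix}$, reweighted by $H_R(\Xi,\bar a)$, and $Y_R'$ is an independent copy of $Y_R$. The uniform moment bounds let us integrate this limit over $t$.

Now let $R\to\infty$. The weight increases to a multiple of $e^{\Xi^2/(2\bar a)}$. The quantity $\partial_1\log H_R$ is the mean of $N(\Xi/\bar a,1/\bar a)$ truncated to $[-R,R]$. It tends to $\Xi/\bar a$ and has absolute value at most $|\Xi|/\bar a$. Since $\kappa/\bar a$ stays below $1$, dominated convergence applies, including to the integral over $t$.

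The limit is $Y=Z-B\Xi/\bar a$ under a Gaussian law. The residual $Z-B\Xi/\kappa$ is independent of $\Xi$ and is unaffected by the reweighting. The variance of $\Xi$ becomes $(1/\kappa-1/\bar a)^{-1}$. Thus

$$
\operatorname{Var}Y=D^2+B-\frac{B^2}\kappa+B^2\Big(\frac1\kappa-\frac1{\bar a}\Big)=D^2+\frac{B\epsilon}{B+\epsilon}\le D^2+\epsilon.
$$

For a Gaussian variable, $\frac12\mathbb E|Y-Y'|=\sqrt{\operatorname{Var}Y/\pi}$. Choosing first $R$ and then $d$ large proves the proposition. ∎

## E Proof of Theorem 1

**Lower bound.** For product densities,

$$
\Phi_w(q^{\otimes d})-\Phi_w(p^{\otimes d})=\sqrt d\int_0^1w\log(I_p/I_q).
$$

Apply Theorem 2, let $d\to\infty$ and $\epsilon\to0$, and take the supremum over $w$. The admissible weights are dense in the unit sphere of $L^2(0,1)$.

**Upper bound.** Define

$$
\bar D(p,q)=\limsup_{d\to\infty}\sqrt{\pi/d}\;\Lambda^\star(p^{\otimes d},q^{\otimes d}).
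$$

This satisfies the triangle inequality, and $\bar D\le D$ on regular pairs by Proposition 2. It suffices to construct $p_n,q_n$, either equal or forming a regular pair, that converge to $p,q$ in both $D$ and $\bar D$.

*Approximation in $D$.* Extend $I_p$ continuously to $[0,1]$. Let $P_n$ be its $n$th Bernstein polynomial plus $(1+u(1-u))/n$. Then $P_n\ge1/n$, $P_n''<0$, and $P_n\to I_p$ uniformly. Choose a smooth convex function $\varrho_n$ with $\varrho_n(y)=|y|$ for $|y|\ge1/(2n)$, and set

$$
I_n=\tfrac12\big(P_n+nI_\gamma-\varrho_n(P_n-nI_\gamma)\big).
$$

Since $|\varrho_n'|\le1$, we have $I_n''<0$. Near both endpoints $I_n=nI_\gamma$, so $I_n$ is positive throughout $(0,1)$. On each compact subinterval, $I_n=P_n$ eventually.

Let $p_n$ have density-quantile function $I_n$ and the same median as $p$. Define $q_n$ in the same way. By (2), $c\underline u\le I_n\le C$ for large $n$, so $D(p_n,p)\to0$ by dominated convergence. Also $p_n\to p$ uniformly on compact subsets of the interior of the support of $p$.

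*Approximation in $\bar D$.* By Lemma 1 and Cauchy–Schwarz, a path $f_t$ in $\mathcal L_1$ with fixed support and Fisher information $\mathcal J(t)$ has endpoints satisfying

$$
\bar D\le\sqrt{\pi/2}\int\sqrt{\mathcal J(t)}\,dt.\tag{17}
$$

We first bound the cost of removing a tail. Let $f\in\mathcal L_1$ give mass $\eta\in(0,1/2]$ to $(b,\infty)$, and put $h=f(b)/\eta$. Its hazard rate is nondecreasing, so its mass beyond $b+y$ is at most $\eta e^{-hy}$. Since $I_f(u)/u$ is nonincreasing, $f(b+y)\le2\eta h$ for $y\ge0$. The path $f_t\propto fe^{-t(x-b)_+}$, for $t\ge0$, therefore has

$$
\mathcal J(t)\le2\int_0^\infty y^2e^{-ty}f(b+y)\,dy\le8\eta\min(h^{-2},ht^{-3}).
$$

Hence $\int_0^\infty\sqrt{\mathcal J}\le3\sqrt{8\eta}$. For each fixed $d$, the density $f_t^{\otimes d}$ converges in total variation to the product of the truncated density. The bound behind (17) holds for each $d$, so removing this tail costs $O(\sqrt\eta)$ in $\bar D$. The same holds for a left tail.

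Truncate both $p$ and $p_n$ to $[Q_p(\eta),Q_p(1-\eta)]$. For small $\eta$ and large $n$, this costs $O(\sqrt\eta)$ in total. On that interval $\log(p_n/p)\to0$ uniformly. By (17), applied to the linear path, the $\bar D$ distance between the two truncations tends to zero. Thus $\limsup_n\bar D(p_n,p)=O(\sqrt\eta)$. Letting $\eta\to0$ completes the proof. ∎

## F Proof of Theorem 3

For $w\equiv1$, the functional $\Phi_w$ is differential entropy divided by $\sqrt d$. The dilation changes it by $\sqrt d\log\sigma$, so Theorem 2 gives the uniform lower bound.

For the upper bound, write $\pi_0\propto e^{-V}$ with $V(0)=0$. The function $sV(x/s)$ is jointly convex for $s>0$, and it is nonincreasing in $s$. Hence

$$
P(s)=\int e^{-sV(x/s)}dx=s^d\int e^{-sV}
$$

is log-concave and nondecreasing. Put $c=(\log P)'(1)=d-\mathbb E_{\pi_0}V$. Jensen's inequality gives $\mathbb E_{\pi_0}V\ge0$, so $0\le c\le d$. By log-concavity, $P(s)\le P(1)e^{c(s-1)}$.

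Consider the log-concave law on $\mathbb R^d\times(0,\infty)$ proportional to $e^{-N}$, where

$$
N(x,s)=sV(x/s)+(c+1)s.
$$

Its normalizing constant is at most $P(1)e^{-c}$. The slab $1\le s\le1+1/d$ has unnormalized mass at least $P(1)e^{-c-3}/d$, and hence probability at least $e^{-3}/d$.

Conditionally on this slab, the density of $x$ is at least $\pi_0/e$. The step from $\pi_0$ to this density therefore costs at most $e-1$.

Next, enlarge the interval for $s$ to $(0,\infty)$ through nested intervals whose probabilities grow by a common factor $1+\eta$. The conditional $x$-marginals are log-concave, and each step costs at most $\eta$. Letting $\eta\to0$, the full $x$-marginal $\nu$ satisfies

$$
\Lambda^\star(\pi_0,\nu)\le e-1+3+\log d\le\log d+5.
$$

The same bound holds between $\pi_1$ and the dilation of $\nu$ by $\sigma$.

Finally, $N$ is homogeneous of degree one. The path $e^{-\beta N}$, with $\beta$ running from $1$ to $1/\sigma$, therefore dilates the joint law by $\sigma$. Its normalizing constant is proportional to $\beta^{-(d+1)}$, so $\beta N$ has the Gamma$(d+1)$ law. The mean absolute difference of that law gives the barrier

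$$
\frac{\Gamma(d+3/2)}{\sqrt\pi\,\Gamma(d+1)}\,|\log\sigma|\le\sqrt{(d+1)/\pi}\,|\log\sigma|.
$$

Taking $x$-marginals preserves log-concavity and cannot increase rejection rates. Lemma 1 and the triangle inequality complete the proof. ∎
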